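# Latent Feasibility Beyond Polyhedral Regularizers: A Converse Theorem and Sharp Slack Exponents for Sums of Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent feasibility method of Liu, Ma, Yuan, Zeng and Zhang minimizes a convex function $F$ over the minimizers of $h(Ax)+\varphi(x)$. It takes one point $z$ within distance $\delta$ of these minimizers and imposes $Ax=Az$, $\varphi(x)\le\varphi(z)$. For polyhedral $\varphi$ it is known to converge, with error $O(\delta^{1/2})$ under quadratic growth. We determine how far this extends. If $\varphi$ is a sum of norms on two or more disjoint blocks, the method converges for all data if and only if $\varphi$ is polyhedral. We then relax the inequality by a vanishing slack $\varepsilon$. For the group Lasso, isotropic total variation and the nuclear norm, apart from degenerate sizes, convergence for all data holds exactly when $\varepsilon/\delta^2\to\infty$. For sums of Euclidean norms, and coercive smooth-plus-polyhedral $F$ with quadratic growth, we find the worst-case error exponent of every slack $\delta^a$. The problem-independent slack $\delta^{6/7}$ gives error $O(\delta^{2/7})$, and no problem-independent slack gives a larger exponent. If the solution is unique and the slack may depend on the problem, the sharp exponent is $1/3$.

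**Index Terms.** Convex bilevel optimization, latent constraint, stability, lower bounds.

## I. Introduction

Convex models in learning and imaging often have many minimizers, and a second objective is used to choose among them. This bilevel problem is difficult because its feasible set is given implicitly. The Task-Oriented Latent Feasibility (TOLF) method [1] makes the set explicit by using a single lower-level solution, which we call the *anchor*.

In practice the anchor has an error $\delta$. Theorems 2 and 3 of [1] prove convergence as $\delta\to0$ and, under quadratic growth, an $O(\delta^{1/2})$ bound. Both assume a polyhedral lower-level regularizer. This excludes group sparsity, isotropic total variation (TV) and low-rank models, although the exact re-characterization holds for all of them.

We show that the restriction belongs to the method and not to its analysis, and we measure the cost of the natural repair. Our contributions are as follows.

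- **A converse theorem.** We characterize the finite convex regularizers for which TOLF converges for all data. Among block-separable norms, they are exactly the polyhedral ones. For the other block-separable norms, every procedure that sees the lower-level loss only through the anchor, and does not know $\delta$, also fails.
- **A threshold.** Suppose TOLF fails for a seminorm built from polyhedral and Euclidean terms. Then a vanishing slack $\varepsilon$ restores convergence for all data if and only if $\varepsilon/\delta^2\to\infty$.
- **Sharp rates.** For sums of Euclidean norms, and coercive smooth-plus-polyhedral upper levels with quadratic growth, we prove upper and lower bounds with matching exponents. The natural choice $\varepsilon=\delta$ has worst-case exponent $1/4$, and the best problem-independent choice has exponent $2/7$. No slack recovers $1/2$.

## II. Related Works

**Convex Bilevel Optimization.** Most methods work on both levels throughout the iteration [2], [3]. Known limitations include oracle lower bounds for zero-respecting methods [4] and sharp bounds for regularization under Hölderian error bounds [5]. These do not address constraints built from an inexact anchor. To our knowledge, the polyhedral results of [1] are the existing guarantees for that construction.

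**Continuity of Best Approximation.** Brown's property (P) governs the lower semicontinuity of metric projections onto subspaces [6], [7], [8], and norms without it are classical. For norms, condition (b) of Theorem 1 is a reformulation of (P), so that theorem adapts a known idea to TOLF. Its part (c) uses the argument behind Bakushinskii's veto on regularization without a noise level [9]. The main new results are the classification in Theorem 2 and the quantitative Theorems 3–6.

**Perturbation Analysis.** Sums of Euclidean norms satisfy square-root error bounds; see [10] for the group Lasso. Combining these with the standard square-root estimate for perturbed minimizers [1], [11] gives $O(\delta^{1/4})$ for a slack proportional to $\delta$. We show that this exponent is sharp for that slack, and that a larger slack does better. One of our examples uses the repeated-squaring chain familiar from convex quadratic systems [12].

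## III. Latent Feasibility with an Inexact Anchor

### A. The Bilevel Model

Fix a convex function $\varphi:\mathbb R^n\to\mathbb R$. A *problem* is
$$\min_x F(x)\quad\text{s.t.}\quad x\in\mathcal X:=\arg\min_x\ h(Ax)+\varphi(x),\tag{1}$$
where $A$ is linear, $F:\mathbb R^n\to\mathbb R$ is convex and coercive, and $\mathcal X\ne\emptyset$. As in [1], $h$ is closed, proper and convex, and is continuously differentiable and locally strongly convex on its open domain. Let $\mathcal S$ and $F^*$ be the solution set and value of Eq. (1).

By [1, Theorem 1], $A$ and $\varphi$ take constant values $\bar y$ and $\bar\varphi$ on $\mathcal X$, and
$$\mathcal X=\{x: Ax=\bar y,\ \varphi(x)\le\bar\varphi\}.\tag{2}$$
In all our counterexamples, both $h$ and $F$ have the form $\frac12\|\cdot-c\|^2$. Throughout, $\|\cdot\|$ is the Euclidean norm.

### B. Re-characterization with Slack

Given an anchor $z$ with $\operatorname{dist}(z,\mathcal X)\le\delta$ and a slack $\varepsilon\ge0$, consider
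$$\min_x F(x)\quad\text{s.t.}\quad x\in\mathcal X(z,\varepsilon):=\{x: Ax=Az,\ \varphi(x)\le\varphi(z)+\varepsilon\}.\tag{3}$$
TOLF is the case $\varepsilon=0$. Since $z$ is feasible, solutions exist, and they stay bounded when $z$ does.

**Definition 1.** A *slack rule* is a function $\varepsilon(\delta)\ge0$ that tends to $0$ as $\delta\downarrow0$. It is *consistent for $\varphi$* if the following holds for every problem. Whenever $\delta_k\downarrow0$ and $(z_k)$ is bounded with $\operatorname{dist}(z_k,\mathcal X)\le\delta_k$, all solutions $x_k$ of Eq. (3) with data $(z_k,\varepsilon(\delta_k))$ satisfy $\operatorname{dist}(x_k,\mathcal S)\to0$.

**Example 1 (TOLF can return its input).** Let
$$\varphi(x)=\|(x_1,x_2)\|+|x_3|,\qquad Ax=(x_1+x_3,\ x_2),$$
with $h=\frac12\|\cdot-(2,0)\|^2$ and $F=\frac12\|\cdot-(0,0,1)\|^2$. Then $\mathcal X=\{(t,0,1-t):0\le t\le1\}$ and $\mathcal S=\{(0,0,1)\}$.

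Suppose $z_2\neq0$ and $0\le z_3\le z_1+1$. On the line $z+s(1,0,-1)$, every $s<0$ increases $\varphi$ and every $s>0$ increases $F$. So TOLF returns $z$.

Ordinary solvers produce such anchors. Run the proximal gradient method with step $1/2$ from $(0,1,0)$, and put $D=z_1-z_3$. While $0\le D<1$, one step gives
$$z_3^+=\tfrac{1-D}2,\qquad 0<z_2^+\le\tfrac{z_2}2,\qquad 0\le D^+-D\le\tfrac{z_2^2}{16}.$$
Hence $0\le D\le1/12$ throughout. The iterates approach $\mathcal X$, each is returned unchanged, and $z_1\ge1/2$ after the first step.

## IV. Theoretical Investigations

We answer two questions. All proofs are in the Appendix.

- Convergence (Theorems 1–3): which regularizers need a slack, and how much?
- Stability (Theorems 4–6): how accurate can Eq. (3) then be?

### A. Convergence Analysis

Define the set of *level directions*
$$L(x)=\{d:\varphi(x+sd)=\varphi(x)\text{ for all small }|s|\}.$$
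It is a subspace, because a convex function that attains its maximum over a convex set at a relative interior point is constant on that set.

**Theorem 1.** *The following are equivalent.*

*(a) Zero slack is consistent for $\varphi$.*

*(b) Every $x$ has a neighborhood in which all points $x'$ satisfy $L(x')\supseteq L(x)$.*

*If $\varphi$ is a seminorm, they are also equivalent to:*

*(c) For each $A$ and $F$ there is a map $T:\mathbb R^n\to\mathbb R^n$ such that, for every $h$ and every bounded sequence with $\operatorname{dist}(z_k,\mathcal X)\to0$, we have $\operatorname{dist}(T(z_k),\mathcal S)\to0$.*

No continuity or computability is required of $T$.

Call a norm *block-separable* if it has the form $\varphi_1(x_1)+\dots+\varphi_m(x_m)$, where $m\ge2$ and the $\varphi_i$ are norms on disjoint nonempty blocks of coordinates.

**Theorem 2.**

*1) Zero slack is consistent for a block-separable norm if and only if the norm is polyhedral.*

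*2) Let $2\le n_1\le n_2$ and $n_2\ge3$. Zero slack is consistent for a norm on $\mathbb R^{n_1\times n_2}$ that depends only on the singular values if and only if its unit ball is strictly convex.*

If the unit ball is strictly convex, $\mathcal X$ is always a singleton. So among the matrix norms in part 2, TOLF is consistent only when the upper level never has a choice to make.

We next consider regularizers
$$\varphi(x)=P(x)+\sum_{i=1}^m\|D_ix\|,\tag{4}$$
where $P$ is finite, convex and polyhedral, and the $D_i$ are matrices.

**Theorem 3.**

*1) The rule $\varepsilon=\delta$ is consistent for every finite convex $\varphi$.*

*2) Let $\varphi$ be either a seminorm of the form (4) for which zero slack is inconsistent, or the nuclear norm in the sizes of Theorem 2. A slack rule is consistent if and only if $\varepsilon(\delta)/\delta^2\to\infty$.*

*3) The condition $\varepsilon(\delta)/\delta^2\to\infty$ is necessary for every non-polyhedral semialgebraic block-separable norm.*

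### B. Stability Analysis

**Assumption 1.** The regularizer has the form (4). Moreover $F=f+g$, where $f$ is convex with locally Lipschitz gradient and $g$ is finite, convex and polyhedral. On each bounded subset of $\mathcal X$, $F(x)-F^*\ge c\operatorname{dist}(x,\mathcal S)^2$ for some $c>0$.

For regularizers (4), $\mathcal X$ is a polyhedron (Appendix D). By Hoffman's bound, the growth condition is therefore automatic for least squares plus an $\ell_1$ penalty, the upper level used in [1].

Fix a bounded set of admissible anchors. When $\mathcal X$ is bounded, take its unit neighborhood. Let $E(\delta,\varepsilon)$ be the supremum of $\operatorname{dist}(x,\mathcal S)$ over admissible $z$ with $\operatorname{dist}(z,\mathcal X)\le\delta$ and over solutions $x$ of Eq. (3). Below, $0<\delta\le\frac12$, $0\le\varepsilon\le\frac12$ and $\delta/0=\infty$.

**Theorem 4.** *Under Assumption 1 there is a constant $C$, independent of $\delta$ and $\varepsilon$, such that*
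$$E(\delta,\varepsilon)\le C\min\Big\{1,\ \varepsilon^{1/3}+\frac{\delta^{1/2}}{(\delta+\varepsilon)^{1/4}}+\frac{\delta}{\varepsilon^{1/2}}\Big\}.\tag{5}$$

All three terms are needed.

**Theorem 5.** *There are group Lasso problems $\mathcal P_0,\mathcal P_1,\dots$, with disjoint groups of size at most two and with $h$ and $F$ of the form $\frac12\|\cdot-c\|^2$, such that the following hold for all $\delta$ and $\varepsilon$.*

*1) In $\mathcal P_0$, which has three variables, one anchor independent of $\varepsilon$ gives error at least $(\delta+\varepsilon)^{1/3}/32$.*

*2) In $\mathcal P_m$, $m\ge1$, which has $2m+4$ variables,*
$$E(\delta,\varepsilon)\ge c_m\,\delta^{2^{1-m}}\min\Big\{1,\ \frac{\delta^{1/2}}{(\delta+\varepsilon)^{1/4}}+\frac{\delta}{\varepsilon^{1/2}}\Big\},$$
*where $c_m>0$ depends only on $m$. Moreover $E(\delta,\varepsilon)\ge1/9$ when $\varepsilon\le\delta^2$.*

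**Corollary 1.** *For $a>0$, the largest $\alpha$ such that $E(\delta,\delta^a)=O(\delta^\alpha)$ for every problem satisfying Assumption 1 is as follows.*

| $a$ | $(0,\frac67]$ | $[\frac67,1]$ | $[1,\frac32]$ | $[\frac32,2]$ | $[2,\infty)$ |
|---|---|---|---|---|---|
| $\alpha$ | $a/3$ | $(2-a)/4$ | $1/4$ | $(2-a)/2$ | $0$ |

*In particular, $\varepsilon=\delta^{6/7}$ gives $O(\delta^{2/7})$. For every slack rule and every $\alpha>2/7$, some group Lasso problem has $E(\delta,\varepsilon(\delta))\ne O(\delta^\alpha)$.*

**Remark 1.** The exponent $2/7$ balances two effects. The slack inflates $\mathcal X$ into a paraboloid, which can move the minimizer by $\varepsilon^{1/3}$. The inexact equation $Ax=Az$ can use up nearly $\delta$ of the slack, by an amount that varies along $\mathcal X$. A unit of slack can be worth $\varepsilon^{-1/2}$ in the objective, so this can move the minimizer by nearly $(\delta/\sqrt\varepsilon)^{1/2}$.

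When the solution is unique, tuning the slack to the problem avoids one of the two effects.

**Theorem 6.** *Suppose Assumption 1 holds and $\mathcal S$ is a singleton. Then at least one of the rules $\varepsilon=\delta$ and $\varepsilon=\delta^{2/3}$ gives $E=O(\delta^{1/3})$. On $\mathcal P_0$, no slack gives a larger exponent.*

## V. Applications

**Regularizers that need no slack.** Condition (b) holds for affine functions, for $\|Dx\|$, and for every coordinatewise separable convex function. In the last case, each summand moved by a level direction is locally affine. Condition (b) is also preserved by finite maxima, since a level direction of the maximum is a level direction of each active function. So TOLF is consistent for Huber and elastic net penalties and for $\max_i\|D_ix\|$. The last family contains the $2\times2$ nuclear norm,
$$\max\{\|(x_{11}+x_{22},\,x_{12}-x_{21})\|,\ \|(x_{11}-x_{22},\,x_{12}+x_{21})\|\},$$
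which explains the size restriction in Theorem 2.

**Group sparsity.** The group Lasso and sparse group Lasso are non-polyhedral block-separable norms when there are at least two groups, one of size at least two. So is the $\ell_1$ norm on $\mathbb C^n$ for $n\ge2$. They have the threshold $\delta^2$, and Theorem 4 applies.

**Isotropic TV.** Consider forward differences on a grid of size at least $3\times5$. Two interior pixels $p,q$ can be chosen so that no TV term involves both. Then $\mathrm{TV}(se_p+te_q)=(2+\sqrt2)(|s|+|t|)$. Thus $e_p-e_q$ is a level direction that moves a term of rank two. By Appendix C, zero slack is inconsistent and the threshold is $\delta^2$.

In the imaging experiments of [1], $\varphi(x)$ is a function of $Ax$, so $\mathcal X(z,0)$ is a translate of $\mathcal X$. Our negative results do not affect those experiments.

## VI. Conclusion and Future Work

Among block-separable norms, the polyhedral hypothesis of [1] cannot be weakened. A slack restores convergence, but under Assumption 1 the best problem-independent exponent is $2/7$. Our rate lower bounds concern Eq. (3), not every procedure that knows $\delta$ or queries $h$. For the nuclear norm we have determined the threshold but not the rates.

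## Appendix

We write $\lesssim$ for inequalities up to constants that depend only on the problem and the admissible anchors. Three observations are used repeatedly.

**(O1)** In the setting of Definition 1, suppose every $c\in\operatorname{ri}\mathcal X$ is a limit of points $c_k\in\mathcal X(z_k,\varepsilon(\delta_k))$. Then $\operatorname{dist}(x_k,\mathcal S)\to0$. Indeed, $(x_k)$ is bounded, its cluster points lie in $\mathcal X$ by Eq. (2), and $\limsup F(x_k)\le\inf_{\operatorname{ri}\mathcal X}F=F^*$.

**(O2)** Suppose $x$ minimizes $\varphi$ on the line $x+\mathbb Rd$, and $\ker A=\mathbb Rd$. Some subgradient at $x$ is orthogonal to $d$, so it equals $A^\top\lambda$ for some $\lambda$. With $h=\frac12\|\cdot-Ax-\lambda\|^2$ we get $x\in\mathcal X$. By Eq. (2), $\mathcal X$ is then the set of minimizers of $\varphi$ on the line.

**(O3)** Let $c\in\operatorname{ri}\mathcal X$ and $z=a+e$ with $a\in\mathcal X$. Every subgradient of $\varphi$ at $c$ is orthogonal to $\mathcal X-c$. Hence
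$$\varphi(z)\ge\bar\varphi+\varphi'(c;e).\tag{6}$$

### A. Proof of Theorem 1

*(b)$\Rightarrow$(a).* Passing to a subsequence, assume $z_k\to a\in\mathcal X$. Let $c\in\operatorname{ri}\mathcal X$ and $d=c-a$. Then $d\in L(c)\cap\ker A$ and $z_k+d\to c$. For large $k$, (b) gives $d\in L(z_k+d)$. By convexity, $z_k+d$ minimizes $\varphi$ on $z_k+\mathbb Rd$, so it lies in $\mathcal X(z_k,0)$. Apply (O1).

*(a)$\Rightarrow$(b).* If (b) fails, then by considering a basis of $L(x)$ we find $d\in L(x)$ and $z_k\to x$ with $d\notin L(z_k)$. The interval $\{s:\varphi(z_k+sd)\le\varphi(z_k)\}$ contains $0$, but not in its interior. After taking a subsequence and possibly replacing $d$ by $-d$, it lies in $(-\infty,0]$.

Choose $A,h$ by (O2), and $s_0>0$ with $p=x+s_0d\in\mathcal X$. Let $F=\frac12\|\cdot-p\|^2$. Then $\mathcal S=\{p\}$, while $\mathcal X(z_k,0)\subseteq z_k-\mathbb R_+d$ eventually stays a fixed distance from $p$.

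*(a)$\Rightarrow$(c).* Let $T(z)$ be a solution of Eq. (3) with $\varepsilon=0$.

*(c)$\Rightarrow$(b) for seminorms.* Suppose (b) fails and keep the construction above. We have $\varphi(d)>0$, since otherwise $d$ would be a level direction everywhere. So the sets $\mathcal X_k$ of minimizers of $\varphi$ on $z_k+\mathbb Rd$ are nonempty and uniformly bounded.

By (O2), each $\mathcal X_k$ is a lower-level solution set for the same $A$ and some $h_k$. Let $p_k$ be the unique minimizer of $F$ on it. Applying (c) to $h_k$ and the constant sequence $p_k$ gives $T(p_k)=p_k$.

Since $p_k\in\mathcal X(z_k,0)$, we have $\operatorname{dist}(p_k,\mathcal X)\to0$ and $p_k\not\to p$. This contradicts (c) for $h$. ∎

### B. Proof of Theorem 2

1) Polyhedral functions satisfy (b), being finite maxima of affine functions.

Conversely, assume (b). Fix one block, and write the norm as $\varphi_1+\varphi_2$ by merging the others. Let $a$ and $b$ be extreme points of the two unit balls. We claim that
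$$L(a,b)=\mathbb R\,(a,-b).$$
Suppose $(u,w)\in L(a,b)$. Each convex summand is then affine on a short segment in that direction. So for small $s$, the point $a$ is a proper convex combination of the two points $(a\pm su)/\varphi_1(a\pm su)$. Extremality gives $u\in\mathbb Ra$, and likewise $w\in\mathbb Rb$. Constancy of the sum proves the claim.

If the first ball had infinitely many extreme points, we could choose distinct ones $a_k\to a$. Then $(a,-b)\in L(a,b)$. By (b), $(a,-b)\in L(a_k,b)=\mathbb R(a_k,-b)$ for large $k$. This forces $a_k=a$, a contradiction. So the unit ball of each block is a polytope.

2) If the ball is strictly convex, then $L\equiv\{0\}$ and (b) holds.

Conversely, assume (b). For orthogonal $U,V$ we have $L(UXV)=UL(X)V$. When $(U,V)$ is near the identity, this space contains $L(X)$ and has the same dimension. Hence $L(X)$ is invariant under the connected group $SO(n_1)\times SO(n_2)$.

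Suppose $L(X)$ contains a matrix with nonzero $j$th column. Average it over right multiplication by the diagonal sign matrices that have determinant one and $j$th entry $+1$. Since $n_2\ge3$, this removes all other columns. So $L(X)$ contains a rank-one matrix, and by invariance it contains all of them. Then $L(X)$ is the whole space, which is impossible for a norm. Thus $L\equiv\{0\}$, and the unit sphere contains no segment. ∎

### C. Proof of Theorem 3

*Sufficiency.* Put $R_c(e)=\varphi(c+e)-\varphi(c)-\varphi'(c;e)$. Write $z=a+e$ with $a\in\mathcal X$ and $\|e\|\le\delta$. For $c\in\operatorname{ri}\mathcal X$, Eq. (6) shows that $c+e\in\mathcal X(z,\varepsilon)$ whenever $R_c(e)\le\varepsilon$. Every finite convex function has $R_c(e)=o(\|e\|)$, so (O1) proves part 1.

For sufficiency in part 2, it is enough to show that for each $c$ there is $M_c>0$ with
$$R_c(e)\le M_c\|e\|^2\quad\text{for all }e.\tag{7}$$
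For a polyhedral function, $R_c$ vanishes near $0$ and grows at most linearly, so Eq. (7) holds.

For the nuclear norm the estimate is standard, and we include a proof. The case $c=0$ is trivial. Otherwise take $c$ diagonal, with positive entries $\sigma_1\ge\dots\ge\sigma_k$ followed by zeros. Let $W$ have operator norm at most one. Replacing its first $k$ rows and columns by those of the identity gives $W'\in\partial\varphi(c)$. The rows and columns of $W$ have norm at most one, so
$$s^2:=\|W-W'\|^2\le4\sum_{i\le k}(1-W_{ii})\le\frac4{\sigma_k}\big(\varphi(c)-\langle W,c\rangle\big).$$
Therefore
$$\langle W,c+e\rangle-\varphi(c)-\varphi'(c;e)\le s\|e\|-\sigma_ks^2/4\le\|e\|^2/\sigma_k.$$
Maximizing over $W$ gives Eq. (7). The Euclidean norm is the one-column case, and Eq. (7) is preserved by sums and linear substitutions. So it holds for every function (4).

*Necessity.* Suppose a seminorm $\varphi$ is constant on $[x-2d,x+2d]$. Suppose also that, for some unit vector $e$, some $c_0>0$ and all small $\delta>0$,
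$$\varphi(x+d+\delta e)+\varphi(x-d+\delta e)-2\varphi(x+\delta e)\ge c_0\delta^2.\tag{8}$$
We show that any rule with $\varepsilon(\delta_k)\le C\delta_k^2$ along some sequence $\delta_k\downarrow0$ is inconsistent.

Replacing $(x,d)$ by $(\mu x,\mu d)$ replaces $c_0$ by $c_0/\mu$, so we may assume $c_0>2C$. Put $z_k=x+\delta_ke$. After taking a subsequence and possibly changing the sign of $d$, we have $\varphi(z_k+d)>\varphi(z_k)+\varepsilon(\delta_k)$. Choose $A,h$ by (O2) and let $F=\frac12\|\cdot-x-2d\|^2$. The bilevel solution is $x+2d$, but every feasible point of Eq. (3) has the form $z_k+sd$ with $s<1$. So the rule is inconsistent.

It remains to verify Eq. (8) in each case.

*Seminorms (4).* Absorb the terms of rank at most one into $P$. If all level directions were annihilated by all remaining $D_i$, condition (b) would follow from the same condition for $P$. So there are $d\in L(x)$ and $i$ with $D_id\ne0$.

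Each summand is affine on the level segment. After moving $x$ along it and shrinking $d$, we have $D_ix\neq0$ and $D_id=\kappa D_ix$ with $0<|\kappa|<1$. Choose $e$ with $0\ne D_ie\perp D_ix$. The $i$th term contributes
$$\frac{\delta^2\|D_ie\|^2}{2\|D_ix\|}\Big(\frac1{1+\kappa}+\frac1{1-\kappa}-2\Big)+O(\delta^4)$$
to the left side of Eq. (8). The other terms contribute nonnegative amounts by convexity.

*Nuclear norm.* On matrices supported on the entries $(1,1)$, $(1,3)$ and $(2,2)$, it equals $\|(x_{11},x_{13})\|+|x_{22}|$. The previous case gives Eq. (8) within this subspace.

*Part 3.* Write $\varphi=\varphi_1+\varphi_2$ with $\varphi_1$ non-polyhedral. Being semialgebraic, $\varphi_1$ is $C^2$ on a dense open set with finitely many components. If its Hessian vanished there, it would be a finite maximum of affine functions. So there are $a$ and a unit vector $e_1$ with $\varphi_1(a)=1$ and $H=\langle e_1,\nabla^2\varphi_1(a)e_1\rangle>0$. For $\varphi_2(b)=1$ and $0<t<1$,
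$$\varphi(ta+\delta e_1,(1-t)b)=1+\delta\langle\nabla\varphi_1(a),e_1\rangle+\frac{H\delta^2}{2t}+o(\delta^2).$$
Since $1/t$ is strictly convex, Eq. (8) holds with $x=(a,b)/2$, $d=(a,-b)/4$ and $e=(e_1,0)$. ∎

### D. Proof of Theorem 4

We use Hoffman's bound [13]: the distance from a point to a nonempty set $\{x:Mx\le b\}$ is at most a constant times its constraint violation, and the constant depends only on $M$.

Let $x$ solve Eq. (3), and let $x^*$ be its projection onto $\mathcal S$. Put $r=\|x-x^*\|$ and $\rho=\delta+\varepsilon$. Since $x$ is bounded, $r\lesssim1$, and we may assume $\varepsilon>0$. Write $z=a+e$ with $a\in\mathcal X$ and $\|e\|\le\delta$.

**Step 1: a family of polyhedra.** Fix $c\in\operatorname{ri}\mathcal X$. Decompose the subgradient $v=-A^\top\nabla h(\bar y)\in\partial\varphi(c)$ as $v=\pi+\sum_iD_i^\top u_i$, with $\pi\in\partial P(c)$ and $u_i\in\partial\|\cdot\|(D_ic)$. Then
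$$G(w):=\varphi(w)-\bar\varphi-\langle v,w-c\rangle=G_0(w)+\sum_{i\ge1}G_i(w),$$
where $G_0\ge0$ is polyhedral and $G_i(w)=\|D_iw\|-\langle u_i,D_iw\rangle\ge0$. The function $G$ vanishes on $\mathcal X$ and has a Lipschitz constant $K\ge1$. Since $v\perp\ker A$,
$$\mathcal X(z,\varepsilon)=\{w:Aw=Az,\ G(w)\le B\},\qquad B:=G(z)+\varepsilon\in[\varepsilon,\ \varepsilon+K\delta].$$

Let $I=\{i:\|u_i\|=1\}$. For $i\notin I$ we have $\|D_iw\|\lesssim G_i(w)$. For $i\in I$, put $t_i(w)=\langle u_i,D_iw\rangle$ and $y_i(w)=D_iw-t_i(w)u_i$. Then
$$-t_i\le G_i,\qquad\|y_i\|^2=G_i\cdot(\|D_iw\|+t_i)\le2G_i\|D_iw\|.\tag{9}$$

For a family $\beta=(\beta_i)_{i\in I}$ of nonnegative vectors, let $Q(\beta)$ be the polyhedron
$$Aw=\bar y,\quad G_0(w)\le0,\quad D_iw=0\ \ (i\notin I),\quad t_i(w)\ge0,\ \ |y_i(w)|\le\beta_i\ \ (i\in I),$$
with absolute values taken coordinatewise. Then $Q(0)=\mathcal X\subseteq Q(\beta)$.

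Since $F$ is constant on $\mathcal S$, the function $f$ is affine there and has the same linearization at all points of $\mathcal S$. Let $\ell$ be this linearization plus $g$, and let $q=F-\ell$. Then $\ell$ is polyhedral, $q$ is convex, and $0\le q\lesssim\operatorname{dist}(\cdot,\mathcal S)^2$ on bounded sets.

Let $V(\beta)$ and $M(\beta)$ be the minimum value and the set of minimizers of $\ell$ on $Q(\beta)$. First-order optimality gives $V(0)=F^*$ and $\mathcal S\subseteq M(0)$. By Hoffman's bound, $Q$ is Lipschitz in the Hausdorff distance. Hence $V$ is finite and Lipschitz, and so is $M(\beta)=Q(\beta)\cap\{\ell\le V(\beta)\}$ in the Hausdorff distance.

**Step 2: a distance estimate.** From now on set $\beta_i=|y_i(x)|$. By Eq. (9), $\|\beta\|\lesssim\sqrt\rho$, and $x$ violates the constraints of $Q(\beta)$ by $O(\rho)$. In particular,
$$\ell(x)\ge V(\beta)-O(\rho).\tag{10}$$
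We claim that
$$r^2\lesssim\eta:=\rho+\big(F(x)-V(\beta)\big)_+.\tag{11}$$

Eq. (10) gives $q(x)\lesssim\eta$. Also $\ell(x)-V(\beta)\le\eta$, so Hoffman's bound gives $\operatorname{dist}(x,M(\beta))\lesssim\eta$. As $\eta$ is bounded, some $p\in M(0)$ satisfies $\|x-p\|\lesssim\eta+\sqrt\rho\lesssim\sqrt\eta$.

The midpoint $p'=(p+x^*)/2$ lies in $M(0)$. Quadratic growth and convexity give
$$\operatorname{dist}(p',\mathcal S)^2\lesssim F(p')-F^*=q(p')\le\tfrac12q(x)+\tfrac12q(x^*+p-x)\lesssim\eta.$$
Since $\operatorname{dist}(p',\mathcal S)\ge(r-\|x-p\|)/2$, Eq. (11) follows.

**Step 3: the case $\varepsilon\le K\delta$.** Let $\theta=M_c\delta^2/\varepsilon$. If $\theta\le1$, then Eqs. (6) and (7) give
$$\varphi\big((1-\theta)x^*+\theta c+e\big)\le(1-\theta)\bar\varphi+\theta\varphi(c+e/\theta)\le\varphi(z)+\varepsilon.$$
This point is therefore feasible, and
$$F(x)-F^*\lesssim\delta+\delta^2/\varepsilon.\tag{12}$$
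If $\theta>1$, Eq. (12) holds by boundedness. Since $V(\beta)\ge F^*-O(\sqrt\rho)$, Eq. (11) yields $r^2\lesssim\sqrt\delta+\delta^2/\varepsilon$. This is Eq. (5) in the present case.

**Step 4: the case $\varepsilon\ge K\delta$.** We may assume $r\ge\sqrt\rho$. For any $0\le\beta'\le\beta$, some $x'\in M(\beta')$ satisfies $\|x'-x^*\|\lesssim\sqrt\rho$. Put $n_i=\|D_ix\|$. Since $t_i(x^*)=\|D_ix^*\|$, there is a constant $C_1\ge\max_i\|D_i\|$, independent of $\beta'$, such that
$$t_i(x')\ge n_i-C_1r\qquad(i\in I).$$
Choose $\beta_i'=\theta_i\beta_i$, where $\theta_i=(1-C_1r/n_i)_+$, and $\theta_i=0$ if $n_i=0$.

If $\theta_i=0$, then $y_i(x')=0$ and $t_i(x')\ge0$, so $G_i(x')=0$. Otherwise $t_i(x')\ge\theta_in_i$, and Eq. (9) gives
$$G_i(x')\le\frac{\|y_i(x')\|^2}{2t_i(x')}\le\frac{\theta_i\|y_i(x)\|^2}{2n_i}\le G_i(x).$$
The other terms of $G$ vanish at $x'$, so $G(x')\le B$. Furthermore,
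$$\|\beta_i-\beta_i'\|\le\min\{1,C_1r/n_i\}\sqrt{2G_i(x)n_i}\le\sqrt{2C_1r\,G_i(x)}.\tag{13}$$
Hence $F(x')=V(\beta')+q(x')\le V(\beta)+O(\sqrt{\rho r}+\rho)$.

Finally let $s=K\delta/\varepsilon\le1$ and $x''=(1-s)x'+sx^*+e$. Then $Ax''=Az$ and $G(x'')\le(1-s)B+K\delta\le B$, so $F(x)\le F(x'')$. Also $\|x''-x'\|\lesssim\delta/\sqrt\rho$. Eq. (11) now gives
$$r^2\lesssim\rho+\sqrt{\rho r}+\delta/\sqrt\rho.$$
Thus $r\lesssim\rho^{1/3}+\delta^{1/2}\rho^{-1/4}$. Since $\rho\le2\varepsilon$, Eq. (5) follows. ∎

### E. Proof of Theorem 5

**The problem $\mathcal P_0$.** Take $\varphi$ from Example 1, with
$$Ax=x_1+x_3,\qquad h=\tfrac12(\cdot-2)^2,\qquad F=\tfrac12\|\cdot-(0,1,1)\|^2.$$
The set $\mathcal X$ and the solution $(0,0,1)$ are as in that example. Let $z=(0,\delta,1)$ and $\rho=\delta+\varepsilon\le1$.

Feasible points have the form $(t,y,1-t)$. They satisfy $\|(t,y)\|-t\le\rho$ and $F=\frac12+t^2+\frac12y^2-y$. The choice $t=\rho^{1/3}/2$, $y=\rho^{2/3}$ is feasible and gives $F\le\frac12-\rho^{2/3}/4$. So the minimizer has $y\ge\rho^{2/3}/4$. By Eq. (9),
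$$\|(t,y)\|\ge\frac{y^2}{2\rho}\ge\frac{\rho^{1/3}}{32}.$$

**The problem $\mathcal P_m$.** Use groups $\xi_i=(t_i,y_i)$ for $0\le i\le m+1$, and let $\varphi=\sum_i\|\xi_i\|$. Define
$$Ax=\Big(\sum_it_i,\ \ t_2-y_1,\ \dots,\ t_m-y_{m-1},\ \ y_m,\ \ y_{m+1}\Big),$$
and $h=\frac12\|\cdot-(2,0,\dots,0)\|^2$. Put $G_i=\|\xi_i\|-t_i\ge0$. Since $\varphi=\sum t_i+\sum G_i$, the set $\mathcal X$ is the triangle
$$t_0+t_1+t_{m+1}=1,\qquad t_0,t_1,t_{m+1}\ge0,$$
with all other coordinates zero.

Write $e_{t_i},e_{y_i}$ for the coordinate vectors, and let
$$x^*=e_{t_0},\qquad F(x)=\tfrac12\|x-x^*-e_{y_0}+e_{t_{m+1}}\|^2.$$
On $\mathcal X$ we have $F=\frac12\|x-x^*\|^2+t_{m+1}+1$, so $\mathcal S=\{x^*\}$.

For $0\le b\le\delta/2$, use the anchor
$$z=e_{t_{m+1}}+\tfrac\delta2e_{y_{m+1}}+b\,e_{y_m},$$
which is within $\delta$ of $\mathcal X$. Let $x$ solve Eq. (3), and put $r=\|x-x^*\|$. Then
$$y_m=b,\qquad y_{m+1}=\tfrac\delta2,\qquad t_{j+1}=y_j\ \ (1\le j<m),\qquad\sum_iG_i\le\bar B:=b+\tfrac{\delta^2}8+\varepsilon.$$

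If $\varepsilon\le\delta^2$, take $b=0$. Eq. (9) gives $r\ge\|\xi_{m+1}\|\ge\delta^2/(8\bar B)\ge1/9$.

Now let $\varepsilon>\delta^2$. We may assume that $r$ is below a small constant depending on $m$, since otherwise the bound is immediate. The anchor is a Slater point. So there are $\lambda\ge0$ and $(c_i,s_i)\in\partial\|\cdot\|(\xi_i)$ such that $\nabla F(x)+\lambda(c_i,s_i)_i$ is orthogonal to $\ker A$. Note that
$$\xi_i=\|\xi_i\|(c_i,s_i),\qquad G_i=\|\xi_i\|(1-c_i),\qquad s_i^2\le2(1-c_i).$$

Testing with $e_{y_0}\in\ker A$ gives $\lambda s_0=1+O(r)$, so $\lambda\ge1/2$. Since $\xi_0$ is within $r$ of $(1,0)$, we have $|s_0|\lesssim r$ and $\lambda(1-c_0)\le\lambda s_0^2\lesssim r$.

Next test with the kernel vectors $e_{t_{m+1}}-e_{t_0}$, $e_{t_1}-e_{t_0}$ and $e_{y_j}+e_{t_{j+1}}-e_{t_0}$ for $1\le j<m$. With $\omega=r/\lambda\le2r$, we obtain
$$\lambda(1-c_{m+1})=1+O(r),\qquad1-c_1=O(\omega),\qquad1-c_{j+1}=s_j+O(\omega).\tag{14}$$

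*The multiplier is large.* By Eq. (9), $s_0^2\lesssim\bar B$ and $y_{m+1}^2(1-c_{m+1})\le2G_{m+1}^2\le2\bar B^2$. Together with $\lambda s_0=1+O(r)$ and the first relation in Eq. (14), this gives
$$\lambda\gtrsim\max\{\bar B^{-1/2},\ \delta^2/\bar B^2\}.\tag{15}$$

*The chain converts the multiplier into error.* Induction in Eq. (14) gives $|s_j|\lesssim\omega^{2^{-j}}$ and $c_j\ge1/2$ for $1\le j\le m$. Hence $|y_j|\le2|t_j||s_j|$. Put $\gamma=2^{-m}$. Using $|t_1|\le r$ and $t_{j+1}=y_j$, we get $b=y_m\lesssim r\,\omega^{1-\gamma}$, that is,
$$r^{2-\gamma}\gtrsim b^\gamma(b\lambda)^{1-\gamma}.$$
Consequently, if $b\ge\delta^2/2$ and $b\lambda\gtrsim\Theta^2$ for some $0<\Theta\le1$, then
$$r\gtrsim b^{\gamma/(2-\gamma)}\Theta\gtrsim\delta^{2\gamma}\Theta.$$

Take $b=\delta/2$. Then $\bar B\lesssim\delta+\varepsilon$, and Eq. (15) allows $\Theta=\delta^{1/2}(\delta+\varepsilon)^{-1/4}$. When $\varepsilon\ge\delta$, this also dominates $\delta/\sqrt\varepsilon$ up to a constant.

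When $\delta^2<\varepsilon\le\delta$, we may instead take $b=\varepsilon/2$. Then $\bar B\lesssim\varepsilon$, and Eq. (15) allows $\Theta=\delta/\sqrt\varepsilon$. The worse of the two anchors proves the bound. ∎

### F. Proof of Corollary 1

Substitute $\varepsilon=\delta^a$ in Theorems 4 and 5, and let $m\to\infty$. The exponent is the positive part of
$$\min\Big\{\frac a3,\ \ \frac12-\frac{\min\{a,1\}}4,\ \ 1-\frac a2\Big\},$$
which gives the table.

For an arbitrary rule and $\alpha>2/7$, choose $m$ with $2/7+2^{1-m}<\alpha$. If $\varepsilon(\delta)\ge\delta^{6/7}$, the error in $\mathcal P_0$ is $\gtrsim\delta^{2/7}$. Otherwise the error in $\mathcal P_m$ is $\gtrsim\delta^{2/7+2^{1-m}}$. One of the two cases occurs along a sequence $\delta\downarrow0$. ∎

### G. Proof of Theorem 6

The lower bound is part 1 of Theorem 5. For the upper bound, use the notation of Appendix D, with $\mathcal S=\{x^*\}$. Split $I$ into $I_+=\{i\in I:D_ix^*\ne0\}$ and $I_0=I\setminus I_+$. For $i\in I_0$ we have $n_i\le\|D_i\|r$.

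**Case 1: $V(\beta')=F^*$ for every $\beta'$ supported on $I_+$.** Take $\varepsilon=\delta$. By Eq. (9), setting $\beta_i$ to zero for $i\in I_0$ changes $\beta$ by $O(\sqrt{\delta r})$. Hence $V(\beta)\ge F^*-O(\sqrt{\delta r})$. Eqs. (11) and (12) give $r^2\lesssim\delta+\sqrt{\delta r}$, so $r\lesssim\delta^{1/3}$.

**Case 2: $V(\beta^0)<F^*$ for some $\beta^0$ supported on $I_+$.** Take $\varepsilon=\delta^{2/3}$ with $\delta$ small. Theorem 4 gives $r\to0$ uniformly, and we may assume $r\ge\sqrt\rho$.

Fix $w\in M(\beta^0)$. At $x^*+s(w-x^*)$, for small $s>0$, we have $G\lesssim s^2$ by Eq. (9), and $F^*-\ell\gtrsim s$. Take $s$ to be a small multiple of $\sqrt\varepsilon$ and add $e$. The resulting point is feasible, so $F^*-F(x)\gtrsim\sqrt\varepsilon$.

Construct $\beta'$ and $x'$ as in Step 4. Eqs. (10) and (13) give $V(\beta')\le F(x)+o(\sqrt\varepsilon)$. With the Lipschitz continuity of $V$, this yields
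$$\sqrt\varepsilon\lesssim F^*-V(\beta')\lesssim\sqrt\varepsilon.\tag{16}$$

Let $\kappa=B^{-1}\sum_{i\in I_0}G_i(x)\in[0,1]$. We have $\theta_i=0$ on $I_0$ and $1-\theta_i\lesssim r$ on $I_+$. Therefore
$$G(x')\le(1-\kappa)B,\qquad\|\beta-\beta'\|\lesssim\sqrt\varepsilon\,\big(r+\sqrt{r\kappa}\big).\tag{17}$$

We now use the freed slack. Put $x^\sigma=x^*+\sigma(x'-x^*)$ for $\sigma\in[\frac12,2]$. Near $x^*$, the increments of $\ell$, of $G_0$ and of the $G_i$ with $i\notin I_+$ are positively homogeneous. For $i\in I_+$, use the identity in Eq. (9). This gives
$$\ell(x^\sigma)-F^*=\sigma\big(V(\beta')-F^*\big),\qquad G(x^\sigma)\le\sigma^2\big(1+O(\sqrt\varepsilon)\big)(1-\kappa)B.$$

Choose $\sigma=(1+\kappa/2)(1-C_2\sqrt\varepsilon)$. We have $(1+\kappa/2)^2(1-\kappa)\le1$ and $\delta=\varepsilon^{3/2}\le B\sqrt\varepsilon$. So for a sufficiently large constant $C_2$, the point $x^\sigma+e$ is feasible. By Eq. (16), for some constant $c_1>0$,
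$$F(x)\le F(x^\sigma+e)\le V(\beta')-c_1\kappa\sqrt\varepsilon+O(\varepsilon).$$
Eq. (17) and Young's inequality then give
$$F(x)-V(\beta)\le\sqrt\varepsilon\,\big(Cr+C\sqrt{r\kappa}-c_1\kappa\big)+O(\varepsilon)\lesssim r\sqrt\varepsilon+\varepsilon.$$
By Eq. (11), $r\lesssim\sqrt\varepsilon=\delta^{1/3}$. ∎

## References

[1] R. Liu, L. Ma, X. Yuan, S. Zeng and J. Zhang, "Task-oriented convex bilevel optimization with latent feasibility," arXiv:1907.03083.

[2] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM J. Optim.*, vol. 27, 2017.

[3] X. Bai, B. S. Mordukhovich, S. Zeng and J. Zhang, "Regularized inexact proximal Newtonian methods for simple bilevel optimization," arXiv:2611.08297.

[4] H. Zhang, L. Chen, J. Xu and J. Zhang, "Functionally constrained algorithm solves convex simple bilevel problems," in *NeurIPS*, 2024.

[5] "Sharp regularization bounds for simple bilevel optimization: A value function approach," arXiv:2612.28016.

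[6] A. L. Brown, "Best $n$-dimensional approximation to sets of functions," *Proc. London Math. Soc.*, vol. 14, pp. 577–594, 1964.

[7] J. Blatter, P. D. Morris and D. E. Wulbert, "Continuity of the set-valued metric projection," *Math. Ann.*, vol. 178, pp. 12–24, 1968.

[8] J. Reif, "(P)-sets, quasipolyhedra and stability," *Comment. Math. Univ. Carolin.*, vol. 20, pp. 757–763, 1979.

[9] A. B. Bakushinskii, "Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion," *USSR Comput. Math. Math. Phys.*, vol. 24, 1984.

[10] Z. Zhou and A. M.-C. So, "A unified approach to error bounds for structured convex optimization problems," *Math. Program.*, vol. 165, 2017.

[11] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[12] T. Wang and J.-S. Pang, "Global error bounds for convex quadratic inequality systems," *Optimization*, vol. 31, 1994.

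[13] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
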